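# The Coverage Exponent of Bayesian Bootstrap Credible Sets for a Multidimensional Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be i.i.d. with a distribution $F$ on $\mathbb R^d$ that has a finite mean $\mu$ and is not concentrated on a hyperplane. The dimension $d$ is fixed. The high density contours of the Bayesian bootstrap (BB) distribution of the mean are convex credible sets. We determine, for every such $F$, the rate at which their frequentist error decreases as the credible level increases.

Let $\kappa(F)$ be the supremum of the $s\in(0,1)$ for which $\mathbb E\{1+\lambda\cdot(X_1-\mu)\}_+^s\le1$ for all small $\lambda$, and let it be $0$ if there are none. The upper limit, as $n\to\infty$, of the probability that the set of level $1-p$ misses $\mu$ is $p^{\kappa(F)+o(1)}$ as $p\to0$, uniformly in $F$. We have $\kappa(F)=1$ exactly in the generalized domain of attraction of the normal law, and this is necessary and sufficient for correct limiting coverage at all levels. If $\kappa(F)=0$, the upper limit is at least a positive constant depending only on $d$, at every level. The upper bound comes from a finite sample inequality valid for every convex credible set.

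We compute $\kappa$ under attraction to a full stable law of index in $(1,2)$. We also give a planar law with $\kappa=0$ for which every linear contrast has asymptotically exact credible intervals. When $\kappa<1$, empirical likelihood ratio sets have the same exponent.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on $\mathbb R^d$. Throughout, $F$ has a finite mean $\mu$ and is *non-singular*, that is, no hyperplane has probability one. Put $Y_i=X_i-\mu$, and let $Y$ denote a generic copy.

The BB distribution of the mean (Rubin: 1981) is the conditional law $P^*$, given the data, of
$$\mu^*=\sum W_iX_i,\qquad W_i=E_i\Big/\sum_jE_j,$$
where the $E_i$ are independent standard exponentials. Write $Y^*=\mu^*-\mu$.

Choudhuri (1998) proved that $\mu^*$ has a logconcave density $g_n$ when the convex hull of the data has nonempty interior. Taking the upper semicontinuous version, his credible set of level $1-p$ is
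$$C_{n,p}=\{x:g_n(x)\ge t_p\},\qquad t_p=\sup\{t:P^*(g_n(\mu^*)\ge t)\ge1-p\}.$$
If the hull has empty interior, an event whose probability tends to zero, we let $C_{n,p}$ be the hull itself. Thus $C_{n,p}$ is always compact and convex, with BB probability at least $1-p$.

These sets were proposed under the sole moment assumption of a finite mean. Their attraction is that their shape follows the skewness of the data. Choudhuri also found that one extreme observation deforms them, though less than it deforms the empirical likelihood ratio (ELR) sets of Owen (1990). When the variance is infinite, extreme observations are part of the model. The question is then how often $C_{n,p}$ contains $\mu$, and so we study
$$m_F(p)=\limsup_{n\to\infty}P(\mu\notin C_{n,p}).$$

We show that a single index $\kappa(F)\in[0,1]$ governs this quantity, with $m_F(p)=p^{\kappa(F)+o(1)}$ as $p\to0$. No regular variation or symmetry is assumed, and the sample mean need not have a limit law. Exactly one of three things happens:

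* The limiting coverage is correct at all levels.
* The error is a power of $p$ with exponent strictly between $0$ and $1$, up to a factor $p^{o(1)}$.
* No choice of level brings $m_F(p)$ below a positive constant.

The result concerns fixed $d$, and the constants in the proofs are not meant for numerical use. For a general $F$ the lower bounds hold along a subsequence of sample sizes. Under stable attraction they hold along the whole sequence.

The plan is as follows. Section 2 reviews earlier work and states the results that we borrow. Section 3 presents the theorems and computes the index for heavy tailed data. Section 4 relates the credible sets to empirical likelihood and uses this relation to prove the theorems.

## 2 Coverage of the Bayesian bootstrap: a short review

With finite variance the BB distribution is asymptotically normal (Lo: 1987; Choudhuri: 1998), and Weng (1989) gives second order results. For nonnegative scalar data, Vlassis and Thomas (2026) proved that adjoining an observation at zero makes the lower credible bound valid at every sample size. Ming et al. (2026) study the resulting intervals for bounded data.

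With infinite variance, the ordinary bootstrap distribution of the mean can have a random limit (Athreya: 1987; Hall: 1990). In one dimension its consistency is equivalent to normal attraction (Giné and Zinn: 1989). Such failures led Taddy, Lopes and Gardner (2016) to replace the tail of the BB by a parametric model. A random limit does not by itself imply incorrect coverage (Cavaliere and Georgiev: 2020), so these results do not determine $m_F$.

The closest earlier converse concerns Student's statistic. Giné, Götze and Mason (1997) proved that it is asymptotically standard normal exactly under normal attraction, and that its tightness already implies subgaussian tails. Giné and Götze (2004) obtained the multivariate converse for symmetric laws. Theorems 3.1 and 3.2 below are in this spirit. They hold in every dimension without symmetry, and they also measure the failure outside the normal domain.

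We use the following known results. Put
$$Q(\lambda)=\mathbb E\min\{(\lambda\cdot Y)^2,1\},\qquad\lambda\in\mathbb R^d .$$
This function is continuous, and it is positive for $\lambda\ne0$. We say that $F$ is in the *generalized domain of attraction of the normal law* (GDAN) if $B_n\sum_1^nY_i\Rightarrow N(0,I)$ for some matrices $B_n$.

**RESULT 2.1.** (*Hahn and Klass 1980*) $F$ is in the GDAN if and only if $P(|\lambda\cdot Y|>1)/Q(\lambda)\to0$ as $\lambda\to0$.

**RESULT 2.2.** (i) Linear images of a logconcave law are logconcave, and a logconcave law on the line has a logconcave distribution function (Prékopa: 1973).

(ii) If a logconcave density $g$ on $\mathbb R^d$ has covariance matrix $\Sigma$, then $(\max g)\sqrt{\det\Sigma}$ lies between two positive constants depending only on $d$ (Lovász and Vempala: 2007, Theorem 5.14).

(iii) If logconcave densities converge weakly to a normal density, they converge uniformly and in $L_1$ (Cule and Samworth: 2010, Proposition 2).

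**RESULT 2.3.** (*Pinelis 1994*) If $Y$ and $-Y$ have the same law, then for all $n$ and $x$,
$$P\Big\{\big(\textstyle\sum Y_i\big)^T\big(\sum Y_iY_i^T\big)^{-}\big(\sum Y_i\big)\ge x\Big\}\le\tfrac{2e^3}{9}\,P(\chi^2_d\ge x).$$

## 3 The coverage of BB credible sets for the mean functional

### 3.1 The exact exponent

**DEFINITION 3.1.** The *coverage index* $\kappa(F)$ is the supremum of those $s\in(0,1)$ for which
$$\mathbb E(1+\lambda\cdot Y)_+^s\le1\tag{3.1}$$
holds for all $\lambda$ in some neighborhood of $0$. If there is no such $s$, put $\kappa(F)=0$.

The index is affine invariant. By Jensen's inequality, (3.1) holds near $0$ for every $s\in(0,\kappa(F))$, and $\kappa(F)=1$ if $Y$ is bounded.

**THEOREM 3.1.** *(i) For every $\varepsilon>0$ there is a $p_0=p_0(d,\varepsilon)>0$ such that, for every non-singular $F$ on $\mathbb R^d$ with finite mean and every $p\le p_0$,*
$$p^{\kappa(F)+\varepsilon}\le m_F(p)\le p^{\kappa(F)-\varepsilon}.$$

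*(ii) There is a $c_d>0$ such that, for every such $F$ with $\kappa(F)=0$, we have $m_F(p)\ge c_d$ for all $p\in(0,1)$.*

In particular, if $m_F(p)<c_d$ at a single level, then $m_F$ decays like a positive power of $p$.

**THEOREM 3.2.** *For a non-singular $F$ with finite mean, the following are equivalent.*

(a) *$P(\mu\in C_{n,p})\to1-p$ for every $p\in(0,1)$.*

(b) *$m_F(p_k)\le p_k$ along some sequence $p_k\to0$.*

(c) *$\kappa(F)=1$.*

(d) *$F$ is in the GDAN.*

So outside the GDAN the sets undercover at every sufficiently high level, along a subsequence of sample sizes.

### 3.2 A finite sample bound

For a compact convex set $C$ and $L\ge1$, define the enlargement
$$C^{[L]}=\{Lx-(L-1)x':x,x'\in C\}.$$
Note that $C^{[1]}=C$.

**THEOREM 3.3.** *Let $0<r<s<1$. There are $K,c>0$, depending only on $d,r,s$, with the following property. Let $F$ be non-singular with finite mean, and let (3.1) hold on a compact, convex, symmetric neighborhood $\Lambda$ of $0$. Put $q=\min_{\partial\Lambda}Q$. Then for every $n\ge1$, $p\in(0,1)$ and $L\ge1$, and every data dependent compact convex set $C$ with $P^*(\mu^*\in C)\ge1-p$,*
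$$P(\mu\notin C^{[L]})\le K\{(2p)^{Lr}+e^{-cnq}\}.$$

This gives a repair whenever $\kappa(F)>0$. For any fixed $L>1/\kappa(F)$ and all sufficiently small $p$, the set $C_{n,p}^{[L]}$ has asymptotic coverage at least $1-p$.

### 3.3 The case of heavy tailed data

**THEOREM 3.4.** *Let $F$ be non-singular with finite mean, and let $1<\alpha<2$.*

*(i) Suppose that for some $x_0>0$ and every unit vector $u$, the function $x^\alpha P(u\cdot Y>x)$ is nonincreasing on $[x_0,\infty)$. Then $\kappa(F)\ge\alpha-1$.*

*(ii) Suppose that $\sigma_n^{-1}\sum_1^nY_i\Rightarrow S$ for scalars $\sigma_n>0$, where $S$ is a non-singular $\alpha$-stable vector. Then*
$$\kappa(F)=\alpha\min_{|u|=1}P(u\cdot S>0)\in[\alpha-1,\alpha/2].$$
*Moreover, for each $\varepsilon>0$ and all sufficiently small $p$, we have $\liminf_nP(\mu\notin C_{n,p})\ge p^{\kappa(F)+\varepsilon}$.*

In (ii) the index is $\alpha/2$ if $S$ is symmetric, and it is $\alpha-1$ if some coordinate of the data is nonnegative. For nonnegative data with $\alpha=3/2$, a nominal error $p$ therefore becomes $p^{1/2+o(1)}$.

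PROOF: Put $\psi_s(y)=(1+y)_+^s-1-sy$. Since $\mathbb EY=0$, (3.1) says that $\mathbb E\psi_s(\lambda\cdot Y)\le0$. For $0<s<1$ we have the classical beta integrals
$$\int_0^\infty\frac{\psi_s(t)}{t^{1+\alpha}}dt=-G\sin\pi s,\qquad\int_0^\infty\frac{\psi_s(-t)}{t^{1+\alpha}}dt=G\sin\pi(\alpha-s),\tag{3.2}$$
where $G=\Gamma(-\alpha)\Gamma(\alpha-s)\Gamma(1+s)/\pi>0$.

(i) Let $s<\alpha-1$, $\phi(t)=\psi_s(-t)$, $T(t)=P(\lambda\cdot Y<-t)$ and $\delta=|\lambda|x_0<1$. We have $\psi_s\le0$ on $[0,\infty)$, while $\phi'$ is negative on $(0,1)$ and positive on $(1,\infty)$. Also $t^\alpha T(t)$ is nonincreasing for $t\ge\delta$. Hence
$$\mathbb E\psi_s(\lambda\cdot Y)\le\int_0^\infty\phi'(t)T(t)\,dt\le T(1)\int_\delta^\infty\phi'(t)t^{-\alpha}dt .$$
As $\delta\to0$, the last integral tends to $\alpha G\sin\pi(\alpha-s)<0$. So (3.1) holds near $0$.

(ii) Let $\Pi$ be the Lévy measure of $S$. Since $|\psi_s(y)|\le\text{const}\cdot\min(|y|,y^2)$, regular variation and Karamata's theorem give, whenever $u_n\to u$ with $|u|=1$,
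$$n\,\mathbb E\psi_s(u_n\cdot Y/\sigma_n)\to\Psi(u,s):=\int\psi_s(u\cdot y)\,\Pi(dy).\tag{3.3}$$
As $\sigma_{n+1}/\sigma_n\to1$, every sequence $\lambda\to0$ has a subsequence of this form.

Let $\beta=\beta(u)=\alpha P(u\cdot S<0)$, which lies in $[\alpha-1,1]$. The Lévy density of $u\cdot S$ is $c_\pm|t|^{-1-\alpha}$ on the two half lines, with $c_+:c_-=\sin\pi(\alpha-\beta):\sin\pi\beta$ (Zolotarev: 1986). By (3.2), $\Psi(u,s)$ is a positive multiple of
$$\sin\pi\beta\,\sin\pi(\alpha-s)-\sin\pi(\alpha-\beta)\sin\pi s=\sin\pi\alpha\,\sin\pi(\beta-s).$$
This has the sign of $s-\beta$. By compactness of the sphere, $\kappa(F)=\min_u\beta(u)$. The formula and its range follow from $\beta(u)+\beta(-u)=\alpha$. The last assertion is proved at the end of Section 4.3. □

For symmetric $F$, Result 2.3 shows that the normal approximation ellipsoid has asymptotic error at most $(2e^3/9)p$. So for symmetric laws outside the GDAN, the contour with a data determined shape is less reliable at high levels than the ellipsoid.

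The next example shows that the problem cannot be reduced to fixed one dimensional projections. The underlying distinction between projectionwise and joint normal attraction goes back to Hahn and Klass.

**EXAMPLE 3.1.** *There is a symmetric non-singular law on $\mathbb R^2$, with finite moments of all orders below two, such that $\kappa(F)=0$ although every projection $u\cdot Y$, $u\neq0$, has index $1$.*

Thus the BB intervals for each linear contrast are asymptotically exact, while $m_F(p)\ge c_2$ at every level.

PROOF: Let $R_m=2^{m^2}$. Give each of the points $\pm R_me_m$, $m\ge1$, the mass $\nu_m/(2R_m^2)$, and put the remaining mass at $0$. The unit vectors $e_m$ and the weights $\nu_m$ are defined in consecutive blocks.

Let $v_k=(\cos k^{-1},\sin k^{-1})$. Let $S_{k-1}$ be the sum of the $\nu_m$ over the first $k-1$ blocks, and put $w_k=k(S_{k-1}+1)$. Block $k$ consists of $k^3w_k$ indices with $(e_m,\nu_m)=(v_k,1)$, followed by one index $m_k$ with $(e_m,\nu_m)=(v_k^\perp,w_k)$. Since $\nu_m\le m$, the masses sum to less than one, the stated moments are finite, and $R_m^2\sum_{l>m}\nu_l/R_l^2\le1$.

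Fix a unit vector $u$. There is a $c>0$ with $|u\cdot v_k|\ge c/k$ for all large $k$. For $R_{m-1}\le x<R_m$,
$$\frac{P(|u\cdot Y|>x)}{Q(u/x)}\le\frac{\nu_m+1}{\sum_{l<m}\nu_l(u\cdot e_l)^2}.$$
The denominator tends to infinity, and for $m=m_k$ it is at least $c^2kw_k$. So the ratio tends to zero. By Result 2.1 and Theorem 3.2, $u\cdot Y$ has index $1$.

Now fix $s\in(0,1)$, choose $L$ with $(1+L)^s\ge3$, and let $\lambda_k=Lv_k^\perp/R_{m_k}$. We have $(1+y)_+^s+(1-y)_+^s-2\ge-\min(y^2,1)$, by (4.3) below. Treating separately the index $m_k$, the earlier blocks and the later blocks gives
$$2R_{m_k}^2\{\mathbb E(1+\lambda_k\cdot Y)_+^s-1\}\ge w_k-L^2S_{k-1}-1 .$$
The right side is positive for large $k$, and $\lambda_k\to0$. Hence $\kappa(F)=0$. □

## 4 Connection with empirical likelihood

### 4.1 Comparison of BB credible sets with ELR confidence sets

Define
$$V_n(\lambda)=\prod_{i=1}^n(1+\lambda\cdot Y_i)_+,\qquad\bar V_n=\sup_{\lambda\in\mathbb R^d}V_n(\lambda).$$
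By Lagrange duality, $1/\bar V_n$ is the empirical likelihood ratio at $\mu$ (Owen: 1990). So the ELR set of level $1-p$ misses $\mu$ exactly when $2\log\bar V_n>\chi^2_{d,1-p}$.

**THEOREM 4.1.** *For non-singular $F$ with finite mean and $\kappa(F)<1$, both parts of Theorem 3.1 also hold with the ELR set in place of $C_{n,p}$.*

Any advantage of the BB over the ELR method in the presence of extreme observations is therefore invisible in the exponent.

The proofs rest on two deterministic comparisons. The first is a converse to Chernoff's inequality, of the kind used by Brazitikos and Chasapis (2024).

**LEMMA 4.1.** *If $P^*(u\cdot Y^*\le0)\le\eta<1$ for some $u$, then $\bar V_n\ge(1-\theta)\eta^{-\theta}$ for every $\theta\in(0,1)$.*

PROOF: Let $T=\sum E_i\,u\cdot Y_i$. Some $u\cdot Y_i$ is positive, so $T$ has a continuous logconcave distribution function $G$, and $G(0)\le\eta$. If $G(0)=0$, then all $u\cdot Y_i\ge0$ and $\bar V_n=\infty$.

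Otherwise there is a $t\ge0$ with $G(x)\le G(0)e^{tx}$ for all $x$. Since $G(T)$ is uniform,
$$\mathbb E^*e^{-\theta tT}\le G(0)^\theta\,\mathbb E^*G(T)^{-\theta}\le\eta^\theta/(1-\theta).$$
The left side is finite, so it equals $1/V_n(\theta tu)$. □

The second comparison goes in the other direction. A large value of $V_n(\lambda)$ need not push $\mu$ out of a high density contour. It does so if the value stays large after any $d+1$ factors are removed. The rescaling in the proof is the one used by Barvinok and Rudelson (2024) to estimate volumes of polyhedra.

**LEMMA 4.2.** *Let $n\ge d+2$, and let the convex hull of the data have nonempty interior. Suppose that $1+\lambda\cdot Y_i>0$ for all $i$, and put*
$$D=\min_{|I|=d+1}\ \prod_{i\notin I}(1+\lambda\cdot Y_i).$$
*There is a $K_d\ge1$, depending only on $d$, such that $\mu\notin C_{n,p}$ whenever $K_d(1-\theta)^{-d}D^{-\theta}<p$ for some $\theta\in(0,1)$.*

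PROOF: Let $g$ be the density of $Y^*$. Let $J$ be the $(d+1)\times n$ matrix with columns $(1,Y_i)$. Choose further rows $J'$ so that the stacked matrix $(J;J')$ is square and invertible. Then
$$g(x)=\frac{(n-1)!}{|\det(J;J')|}\,\mathrm{Leb}\{J'w:\ w\ge0,\ Jw=(1,x)\}.\tag{4.1}$$
The right side is upper semicontinuous and logconcave, so this identity holds at every $x$.

Let $\tilde g$ be the corresponding density for the points $\tilde Y_i=Y_i/(1+\lambda\cdot Y_i)$. Their matrix is $\tilde J=HJ\Delta^{-1}$, where $\Delta=\mathrm{diag}(1+\lambda\cdot Y_i)$ and $H(t,x)=(t+\lambda\cdot x,x)$. The map $H$ has determinant one and fixes $(1,0)$. Using (4.1) with $\tilde J'=J'\Delta^{-1}$, we obtain
$$g(0)=\tilde g(0)/V_n(\lambda).$$

The covariance matrix of $g$ is $\{n(n+1)\}^{-1}\sum(Y_i-\bar Y)(Y_i-\bar Y)^T$. Its determinant is $\det JJ^T$ times a factor depending only on $n$ and $d$, and the same holds for $\tilde g$. The minor of $\tilde J$ on a set $I$ of $d+1$ columns is that of $J$ divided by $\prod_I(1+\lambda\cdot Y_i)$. By Result 2.2(ii) and the Cauchy–Binet formula,
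$$\frac{\max\tilde g}{\max g}\le K_d\Big(\frac{\det JJ^T}{\det\tilde J\tilde J^T}\Big)^{1/2}\le K_d\max_{|I|=d+1}\prod_{i\in I}(1+\lambda\cdot Y_i).$$
Hence $g(0)\le(K_d/D)\max g$.

Let $x_0$ be a mode of $g$. Logconcavity gives $g(x_0)^\theta g(x)^{1-\theta}\le g(\theta x_0+(1-\theta)x)$. Therefore
$$P^*\{g(Y^*)\le g(0)\}\le g(0)^\theta\int g^{1-\theta}\le(K_d/D)^\theta(1-\theta)^{-d}<p .$$
So $P^*\{g(Y^*)\ge t\}\ge1-p$ for some $t>g(0)$, which means that $t_p>g_n(\mu)$. □

### 4.2 Proof of Theorem 3.3

We begin with two elementary inequalities. For $0<r<s\le1$ there is a $c=c(r,s)>0$ such that
$$v^r\le1+\tfrac rs(v^s-1)-c\min\{(v-1)^2,1\},\qquad v\ge0.\tag{4.2}$$
Indeed, $1+\frac rs(v^s-1)-v^r$ is positive except at $v=1$, has a positive second derivative there, and tends to infinity with $v$.

Next, for $0<s\le1$ and $2\le A\le\infty$, define
$$h(y)=h_{s,A}(y)=\min\{(1+y)_+^s,A\},$$
and let $M\ge1$ be given by $(1+M)^s=A$. Then
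$$h(y)+h(-y)-2\ge\{(1+|y|\wedge M)^s-2^s\}_+-(2-2^s)\min(y^2,1).\tag{4.3}$$
For $|y|\ge1$ this is an equality. For $|y|\le1$ it holds because the left side is a power series in $y^2$ with nonpositive coefficients and no constant term.

Write $Z=\lambda\cdot Y$. If both $\mathbb Eh(Z)\le1$ and $\mathbb Eh(-Z)\le1$, then (4.3) gives
$$\mathbb E\{(1+|Z|\wedge M)^s-2^s\}_+\le(2-2^s)Q(\lambda),\tag{4.4}$$
and consequently
$$\mathbb E[(1+|Z|\wedge M)^s;\ |Z|>1]\le2Q(\lambda).\tag{4.5}$$

The next lemma uses brackets and shells, as in the likelihood ratio inequalities of Wong and Shen (1995). Each shell receives its own coordinates, because $F$ may scale differently in different directions.

**LEMMA 4.3.** *Under the assumptions of Theorem 3.3, for all $n\geq1$ and $x>0$,*
$$P(\bar V_n\ge x)\le K(x^{-r}+e^{-cnq}),$$
*where $K$ and $c$ depend only on $d,r,s$.*

PROOF: The positive constants $K$ and $c$ may change from line to line. Put
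$$\omega(y)=\min(y^2,|y|^s),\qquad N(\lambda)=\mathbb E\,\omega(\lambda\cdot Y),\qquad\chi(y)=y1\{|y|\le1\}.$$
On $\Lambda$ we have $Q\le N\le3Q$, by (4.5) with $A=\infty$. So (4.2) gives
$$\mathbb E(1+\lambda\cdot Y)_+^r\le1-cN(\lambda),\qquad\lambda\in\Lambda.\tag{4.6}$$
Also $|(1+y)_+^s-1-s\chi(y)|\le K\omega(y)$. Applying (3.1) to $\lambda$ and to $-\lambda$, we obtain
$$|\mathbb E\chi(\lambda\cdot Y)|\le KN(\lambda),\qquad\lambda\in\Lambda.\tag{4.7}$$

STEP 1. *Coordinates.* Fix $\tau>0$. The set $\mathcal B_\tau=\{\lambda\in\Lambda:N(\lambda)\le\tau\}$ is a compact neighborhood of $0$. Choose $e_1,\dots,e_d\in\mathcal B_\tau$ maximizing $|\det(e_1,\dots,e_d)|$. By Cramer's rule, every $\lambda\in\mathcal B_\tau$ equals $\sum t_je_j$ for some $t\in[-1,1]^d$.

Let $\xi=(e_j\cdot Y)_{j\le d}$ and $\|\xi\|=\sum|\xi_j|$. Then $\mathbb E\,\omega(\|\xi\|)\le d^3\tau$. By (4.7),
$$\big|\mathbb E[\xi_j;\|\xi\|\le\tfrac12]\big|\le|\mathbb E\chi(\xi_j)|+P(\|\xi\|>\tfrac12)\le K\tau .$$

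STEP 2. *Brackets.* Let $\lambda^0\in\mathcal B_\tau$ have coordinates $t^0$, and let $0<\delta\le1$. For $v\in\{-1,1\}^d$ define
$$f_v(\xi)=\begin{cases}(1+t^0\cdot\xi)\exp\{\delta\,v\cdot\xi/(1+t^0\cdot\xi)\},&\|\xi\|\le\frac12,\\[2pt](1+t^0\cdot\xi+\delta\|\xi\|)_+,&\|\xi\|>\frac12.\end{cases}$$
Write $\xi^{(i)}$ for the value of $\xi$ at the $i$th observation. If the coordinates $t$ of $\lambda$ satisfy $|t-t^0|_\infty\le\delta$, then
$$V_n(\lambda)\le\max_v\prod_{i=1}^nf_v(\xi^{(i)}).$$
For the factors with $\|\xi^{(i)}\|>\frac12$ the bound is immediate. For the others, use $1+z\le e^z$. The resulting exponent is linear in $t-t^0$, so it is largest at a vertex of the cube $[-\delta,\delta]^d$.

On $\{\|\xi\|\le\frac12\}$, Taylor's formula gives
$$f_v^r=(1+t^0\cdot\xi)^r+r\delta\,v\cdot\xi+O(\delta\|\xi\|^2).$$
On $\{\|\xi\|>\frac12\}$ we have
$$f_v^r\le(1+t^0\cdot\xi)_+^r+4\delta^r\omega(\|\xi\|).$$
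By Step 1 and (4.6),
$$\mathbb Ef_v(\xi)^r\le1-cN(\lambda^0)+K\delta^r\tau.\tag{4.8}$$

STEP 3. *Shells.* Let $\mathcal S_\tau=\{\lambda\in\Lambda:\tau/2\le N(\lambda)\le\tau\}$. Choose $\delta$ so that $K\delta^r\le c/4$ in (4.8). Divide $[-1,1]^d$ into at most $\lceil2/\delta\rceil^d$ cubes of side at most $\delta$. From each cube that meets the shell, take one point $\lambda^0$ of the shell. Independence and (4.8) give
$$\mathbb E\sup_{\mathcal S_\tau}V_n^r\le Ke^{-cn\tau}.$$
Similarly, taking $\tau=1/n$, $\lambda^0=0$ and $\delta=1$ gives $\mathbb E\sup_{\mathcal B_{1/n}}V_n^r\le K$. Summing over $\tau=2^k/n$, $k\ge1$, we obtain
$$\mathbb E\sup_\Lambda V_n^r\le K .$$

The shells with $\tau=2^kq$, $k\ge1$, cover $\partial\Lambda$. Hence
$$P(\sup_{\partial\Lambda}V_n\ge1)\le Ke^{-cnq},$$
the bound being trivial when $nq\le1$.

Finally, $V_n$ is logconcave and $V_n(0)=1$. So if $V_n\ge1$ somewhere outside $\Lambda$, then $V_n\ge1$ somewhere on $\partial\Lambda$. Markov's inequality now proves the lemma for $x>1$, and the case $x\le1$ is trivial. □

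**Proof of Theorem 3.3.** We may assume that $p<1/2$. Suppose $\mu\notin C^{[L]}$. Then there is a $u$ with $u\cdot(x-\mu)>0$ on $C^{[L]}$. If $[a,b]$ is the range of $u\cdot(x-\mu)$ on $C$, this says that $a>(L-1)(b-a)$.

Let $G$ be the BB distribution function of $u\cdot Y^*$. If $u\cdot Y^*$ is degenerate, its value lies in $[a,b]$, so $G(0)=0$. Otherwise $G$ is continuous and logconcave, $a<b$, $G(a)\le p$ and $G(b)\ge1/2$. Hence
$$G(0)\le G(a)\{G(a)/G(b)\}^{a/(b-a)}\le(2p)^L.$$
This step is the one dimensional dilation inequality for logconcave laws; see Fradelizi (2009).

Choose $r_1=(r+s)/2$ and $\theta=r/r_1$. Lemma 4.1 gives $\bar V_n\ge(1-\theta)(2p)^{-L\theta}$. Now apply Lemma 4.3 with $r_1$ in place of $r$. □

### 4.3 Proof of Theorems 3.1, 3.2 and 4.1

Lemma 4.2 discards $d+1$ factors, so a lower bound must not rely on a few huge observations. We first show that the index can be detected with truncated factors. Say that $H(s,A)$ holds if $\mathbb Eh_{s,A}(\lambda\cdot Y)\le1$ for all $\lambda$ in some ball about $0$.

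**LEMMA 4.4.** *(i) For $0<r<s\le1$ there is a finite $A=A(r,s)$ such that $H(s,A)$ implies $\kappa(F)\ge r$.*

*(ii) If $H(s,6)$ holds for all sufficiently small $s$, then $\kappa(F)>0$.*

*(iii) If $\kappa(F)<1$, then $H(1,3)$ fails.*

PROOF: Suppose $H(s_0,A_0)$ holds on a ball, with $3<A_0<\infty$. Put $b=A_0^{1/s_0}$ and $Z=\lambda\cdot Y$. For $|Z|\le1$ we have $Z^2/b^2\le Z^2/A_0$. For $|Z|>1$ we have
$$\min(Z^2/b^2,1)\le\{1+|Z|\wedge(b-1)\}^{s_0}/A_0 .$$
So (4.5) gives $Q(\lambda/b)\le(3/A_0)Q(\lambda)$ on the ball. Iterating,
$$P(|Z|>x)\le Q(\lambda/x)\le(A_0/3)\,x^{-\eta}Q(\lambda),\qquad x\ge1,$$
where $\eta=s_0(1-\log3/\log A_0)$.

Now let $0<r<\min(s,\eta)$, and let $M$ be the truncation point of $h_{s,A}$. On the same ball,
$$\mathbb E(1+Z)_+^r-\mathbb Eh_{s,A}(Z)^{r/s}\le\mathbb E[|Z|^r;|Z|>M]\le\frac{A_0\,\eta}{3(\eta-r)}M^{r-\eta}Q(\lambda).\tag{4.9}$$

(i) Take $s_0=s$, with $A_0$ so large that $\eta>r$. For $A\ge A_0$, condition $H(s,A)$ implies $H(s,A_0)$. By (4.2) it also implies
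$$\mathbb Eh_{s,A}(Z)^{r/s}\le1-c(r,s)Q(\lambda)$$
near $0$. The constant does not depend on $A$, because $\min\{(v-1)^2,1\}=\min(y^2,1)$ for $v=(1+y\wedge M)_+$. Choose $A$ so large that the coefficient of $Q(\lambda)$ in (4.9) is below $c(r,s)$. Then (3.1) holds near $0$ with exponent $r$.

(ii) Fix an $s_0$ for which $H(s_0,6)$ holds. Take $s$ small, $r=s/2$ and $h=h_{s,6}$. We have
$$\sqrt h=1+\tfrac12(h-1)-\tfrac12(\sqrt h-1)^2,\qquad|\sqrt{h(y)}-1|\ge(r\log2)\min(|y|,1).$$
Hence $\mathbb E\sqrt{h(Z)}\le1-cs^2Q(\lambda)$ near $0$, with an absolute constant $c$. Since $M=6^{1/s}-1$, the coefficient in (4.9) is $o(s^2)$ as $s\to0$. So (3.1) holds near $0$ for some $r>0$.

(iii) If $H(1,3)$ holds, then (4.4) with $s=1$ gives $|\lambda\cdot Y|\le1$ almost surely for each small $\lambda$. So $Y$ is bounded and $\kappa(F)=1$. □

The next lemma is Cramér's change of measure, with constants that do not depend on the distribution.

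**LEMMA 4.5.** *Let $1<A<\infty$, $t>1$ and $t_1=(1+t)/2$. There is a $y_0=y_0(A,t)$ with the following property. Let $U,U_1,U_2,\dots$ be i.i.d. in $[0,A]$ with $\mathbb EU>1$, and put*
$$\gamma(U)=\mathbb E(U^{t_1}\log U)/\mathbb EU^{t_1}.$$
*Then $0<\gamma(U)\le\log A$. Moreover, $P(U_1\cdots U_n\ge e^y)\ge e^{-ty}$ whenever $y\ge y_0$ and*
$$y+y^{2/3}\le n\gamma(U)\le y+y^{2/3}+\log A.\tag{4.10}$$

PROOF: For $v\in[0,A]$, with constants depending only on $A$ and $t$,
$$t_1v^{t_1}\log v\ge v^{t_1}-1\ge t_1(v-1)+c(v-1)^2,\qquad v^{t_1}\log^2v\le K(v-1)^2 .$$
Tilt the law of $U$ by $U^{t_1}$. By these inequalities and $\mathbb EU>1$, the variable $\log U$ then has mean $\gamma(U)>0$ and second moment at most $K\gamma(U)$. Clearly $\gamma(U)\le\log A$.

Under (4.10), the tilted variance of $\sum_1^n\log U_i$ is $O(y)$. For large $y$, Chebyshev's inequality puts this sum in $[y,\ y+2y^{2/3}+\log A]$ with tilted probability at least $1/2$. Undoing the tilt, and using $\mathbb EU^{t_1}\ge1$, we obtain
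$$P(U_1\cdots U_n\ge e^y)\ge\tfrac12\exp\{-t_1(y+2y^{2/3}+\log A)\}.$$
The right side is at least $e^{-ty}$ for large $y$. □

**LEMMA 4.6.** *Suppose that $H(s,A)$ fails, with $A$ finite. Let $t>1$, $\theta\in(0,1)$ and $y\ge y_0(A,t)$. Then*
$$\limsup_nP(\bar V_n\ge e^{y/s})\ge e^{-ty}.$$
*If in addition*
$$K_d(1-\theta)^{-d}(A^{d+1}e^{-y})^{\theta/s}<p,\tag{4.11}$$
*then $m_F(p)\ge e^{-ty}$.*

PROOF: There are $\lambda_j\to0$ such that $U^{(j)}=h_{s,A}(\lambda_j\cdot Y)$ has mean greater than one. By bounded convergence, $\gamma(U^{(j)})\to0$. So we can choose $n_j\to\infty$ satisfying (4.10). By Lemma 4.5, with probability at least $e^{-ty}$,
$$\prod_{i\le n_j}h_{s,A}(\lambda_j\cdot Y_i)\ge e^y .$$
On this event every $1+\lambda_j\cdot Y_i$ is positive and $\bar V_{n_j}\ge e^{y/s}$. Since each truncated factor is at most $A$, the quantity $D$ of Lemma 4.2 is at least $(e^y/A^{d+1})^{1/s}$. The hull of the data has nonempty interior with probability tending to one, so Lemma 4.2 completes the proof. □

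It remains to treat the normal domain.

**LEMMA 4.7.** *If $F$ is in the GDAN, then $P(\mu\in C_{n,p})\to1-p$ for every $p\in(0,1)$.*

PROOF: Let $T_n=B_n\sum Y_i\Rightarrow N(0,I)$, and let $\varphi$ be the characteristic function of $Y$. Then
$$\Phi_n(t):=n\{1-\varphi(B_n^Tt)\}\to|t|^2/2$$
locally uniformly. Since $|1-\varphi|^{1/2}$ is subadditive, $|\Phi_n(t)|\le K(1+|t|^2)$ for all large $n$.

Take two independent sets of exponential weights, and put
$$T_n'=B_n\sum(E_i-1)Y_i,\qquad T_n''=B_n\sum(E_i'-1)Y_i .$$
The characteristic function of $(T_n,T_n',T_n'')$ at $(t_0,t_1,t_2)$ is
$$\big[1-n^{-1}\mathbb E\,\Phi_n\{t_0+(E_1-1)t_1+(E_1'-1)t_2\}\big]^n .$$
By dominated convergence it tends to $\exp\{-(|t_0|^2+|t_1|^2+|t_2|^2)/2\}$.

For bounded continuous $f$, it follows that the first two moments of $\mathbb E^*f(T_n')$ converge to those of the constant $\int f\,dN(0,I)$. So the conditional law of $T_n'$ tends weakly to $N(0,I)$ in probability. The same holds for
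$$nB_nY^*-T_n=\frac n{\sum E_i}(T_n+T_n')-T_n=T_n'+o_P(1).$$

The matrix $B_n$ is invertible for large $n$. With probability tending to one, the last vector therefore has a logconcave conditional density $\hat g_n$. By Result 2.2(iii), applied along subsequences, $\hat g_n$ tends in probability to the standard normal density, uniformly and in $L_1$. Its contour threshold $\hat t_p$ then tends in probability to the normal one.

High density contours are affine equivariant. Hence
$$P(\mu\in C_{n,p})=P\{\hat g_n(-T_n)\ge\hat t_p\}+o(1)\to P(\chi_d^2\le\chi^2_{d,1-p})=1-p.\qquad□$$

**Proof of Theorems 3.1 and 4.1.** Write $\kappa=\kappa(F)$. Fix $\varepsilon\in(0,1)$, and let $\delta\le\varepsilon/4$ be the reciprocal of an integer. All exponents $r$ and $s$ in the proof of (i) are multiples of $\delta$. Only finitely many pairs occur, so the constants depend only on $d$ and $\varepsilon$.

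*Upper bound in (i).* There is nothing to prove if $\kappa\le\varepsilon$. Otherwise choose $r<s<\kappa$ with $r\ge\kappa-2\delta$. Theorem 3.3 with $L=1$ gives $m_F(p)\le K(2p)^r$. This is at most $p^{\kappa-\varepsilon}$ for small $p$. For the ELR set, use Lemma 4.3 and the fact that $\chi^2_{d,1-p}\sim2\log(1/p)$ as $p\to0$.

*Lower bound in (i) when $\kappa<1$.* If $\kappa<1-2\delta$, choose $r\in(\kappa,\kappa+\delta]$, $s=r+\delta$ and $A=A(r,s)$. Otherwise take $s=1$ and $A=3$. In both cases $s\le\kappa+\varepsilon/2$, and $H(s,A)$ fails by Lemma 4.4.

Choose $t>1$ and $\theta<1$ with $t/\theta\le1+\varepsilon/4$. Then (4.11) holds for $y=(s/\theta)\log(1/p)+K$ with a suitable constant $K$, and $y\ge y_0$ for small $p$. By Lemma 4.6,
$$m_F(p)\ge e^{-tK}p^{st/\theta}\ge e^{-tK}p^{\kappa+3\varepsilon/4}.$$
This is at least $p^{\kappa+\varepsilon}$ for small $p$. For small $p$ we also have $2y/s>\chi^2_{d,1-p}$. So the first assertion of Lemma 4.6 gives the same bound for the ELR set.

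*Lower bound in (i) when $\kappa=1$.* For each $s<1$ and all small $\lambda$, (4.4) with $A=\infty$ gives
$$(3^s-2^s)\,P(|\lambda\cdot Y|>2)\le(2-2^s)Q(\lambda)\le4(2-2^s)Q(\lambda/2).$$
Let $\lambda\to0$ and then $s\to1$. By Result 2.1, $F$ is in the GDAN. Lemma 4.7 then gives $m_F(p)=p$.

*Part (ii).* If $\kappa=0$, then $H(s,6)$ fails for arbitrarily small $s$, by Lemma 4.4(ii). Take $A=6$, $t=2$, $\theta=1/2$ and
$$y=\max\{y_0(6,2),\ (d+1)\log6+1\}.$$
For any $p$, both (4.11) and $2y/s>\chi^2_{d,1-p}$ hold once $s$ is small. Lemma 4.6 gives the result for both kinds of set, with $c_d=e^{-2y}$. □

**Proof of Theorem 3.2.** The implication (a)⇒(b) is trivial, and (b)⇒(c) follows from the lower bound for $\kappa<1$. The implication (c)⇒(d) was shown in the preceding proof, and (d)⇒(a) is Lemma 4.7. □

**Proof of the last assertion of Theorem 3.4.** Choose $u$ with $\beta(u)=\kappa(F)$, and let $s\in(\kappa(F),1)$. Then $\Psi(u,s)>0$. By monotone convergence, (3.3) still has a positive limit when $(1+y)_+^s$ is replaced by $h_{s,A}(y)$, provided $A$ is large. So $U_\sigma=h_{s,A}(u\cdot Y/\sigma)$ has mean greater than one for all large $\sigma$.

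The function $\sigma\mapsto\gamma(U_\sigma)$ is continuous, positive for large $\sigma$, and tends to zero. Hence, for a fixed $y$, every large $n$ satisfies (4.10) for some $\sigma$. The proof of Lemma 4.6 therefore applies along the whole sequence, and it gives $\liminf_nP(\mu\notin C_{n,p})\ge e^{-ty}$ under (4.11). Take $s$ close to $\kappa(F)$, take $t$ and $\theta$ close to $1$, and choose $y$ as in the lower bound above. □

## Bibliography

[1] ATHREYA, K.B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

[2] BARVINOK, A. and RUDELSON, M. (2024). A quick estimate for the volume of a polyhedron. *Israel J. Math.* **262**.

[3] BRAZITIKOS, S. and CHASAPIS, G. (2024). Sharp estimates for the Cramér transform of log-concave measures and geometric applications. Preprint.

[4] CAVALIERE, G. and GEORGIEV, I. (2020). Inference under random limit bootstrap measures. *Econometrica* **88** 2547–2574.

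[5] CHOUDHURI, N. (1998). *Bayesian Bootstrap Credible Sets for Multidimensional Mean Functional.* Ph.D. dissertation, Michigan State University.

[6] CULE, M. and SAMWORTH, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* **4** 254–270.

[7] FRADELIZI, M. (2009). Concentration inequalities for s-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* **14** 2068–2090.

[8] GINÉ, E. and GÖTZE, F. (2004). On standard normal convergence of the multivariate Student t-statistic for symmetric random vectors. *Electron. Commun. Probab.* **9** 162–171.

[9] GINÉ, E., GÖTZE, F. and MASON, D.M. (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

[10] GINÉ, E. and ZINN, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

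[11] HAHN, M.G. and KLASS, M.J. (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. *Ann. Probab.* **8** 262–280.

[12] HALL, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* **18** 1342–1360.

[13] LO, A.Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15** 360–375.

[14] LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

[15] MING, J., RAMDAS, A., SHEN, Y., WANG, R. and WAUDBY-SMITH, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

[16] OWEN, A.B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

[17] PINELIS, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* **22** 357–368.

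[18] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* **34** 335–343.

[19] RUBIN, D.B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

[20] TADDY, M., LOPES, H.F. and GARDNER, M. (2016). Scalable semiparametric inference for the means of heavy-tailed distributions. arXiv:1602.08066.

[21] VLASSIS, N. and THOMAS, P.S. (2026). Preprint proving Gaffke's conjecture; stated as Theorem 2.1 in [15].

[22] WENG, C.S. (1989). On a second-order asymptotic property of the Bayesian bootstrap mean. *Ann. Statist.* **17** 705–710.

[23] WONG, W.H. and SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

[24] ZOLOTAREV, V.M. (1986). *One-dimensional Stable Distributions.* American Mathematical Society, Providence.
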